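# On the Parameter Dependence of Linear Convergence of Generalized ADMM for Convex Composite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-proximal generalized ADMM (sPGADMM) converges linearly if the inverse KKT mapping is calm at the limit of the iterates. Calmness does not involve the penalty, the relaxation factor or the semi-proximal terms. We ask whether these parameters can nevertheless decide between linear and sublinear convergence. We consider problems with a bounded KKT set that are built from piecewise linear-quadratic functions, Euclidean norms and ball constraints. We prove that some choice of parameters gives linear convergence from every starting point if and only if calmness holds at one KKT point. In that case, every choice that sufficiently unbalances the primal and dual metrics works. The remaining choices are not predictable in general: any finite set is the exact set of penalties for which linear convergence fails on some problem. The same holds for the relaxation factor and the semi-proximal weight. For semidefinite constraints we prove a localized result and show that it cannot be made uniform.

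**Keywords:** generalized ADMM; semi-proximal terms; calmness; linear convergence; penalty parameter

## 1. Introduction

Throughout, $\mathcal X,\mathcal Y,\mathcal Z$ are Euclidean spaces, $\mathcal A:\mathcal X\to\mathcal Y$ and $\mathcal B:\mathcal X\to\mathcal Z$ are linear maps, and $c\in\mathcal X$. We study the problem
$$
\min\ f(y)+g(z)\quad\text{s.t.}\quad \mathcal A^*y+\mathcal B^*z=c, \tag{1.1}
$$
where $f=f_1+f_2$ and $g=g_1+g_2$. The functions $f_2,g_2$ are convex quadratics with Hessians $\Sigma_f,\Sigma_g$. Each of $f_1,g_1$ is a finite sum of functions of disjoint groups of variables, and every term is of one of the following types:

- **(T1)** a closed proper convex piecewise linear-quadratic function;
- **(T2)** a positive multiple of the Euclidean norm;
- **(T3)** the indicator function of a Euclidean ball;
- **(T4)** the indicator function of a positive semidefinite cone.

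The first three types cover, for example, group sparsity and isotropic total variation under noise constraints. We always assume that (1.1) has a Karush–Kuhn–Tucker (KKT) point.

Eckstein & Bertsekas [3] introduced a relaxation factor into the alternating direction method of multipliers (ADMM). Adding semi-proximal terms in the manner of Fazel et al. [4] gives the following scheme, studied by Adona et al. [1] and Wang et al. [15].

> **Algorithm sPGADMM.**
>
> **Step 0.** Take $\sigma>0$, $\rho\in(0,2)$ and self-adjoint $\mathcal S,\mathcal T\succeq0$ with $\Sigma_f+\mathcal S+\sigma\mathcal A\mathcal A^*\succ0$ and $\Sigma_g+\mathcal T+\sigma\mathcal B\mathcal B^*\succ0$. Such parameters are called *admissible*. Take any $u^0=(y^0,z^0,x^0)$.
>
> **Step 1.** For $k=0,1,\dots$, compute
> $$
> \begin{aligned}
> y^{k+1}&=\arg\min_y\ f(y)-\langle\mathcal Ax^k,y\rangle+\tfrac\sigma2\|\mathcal A^*y+\mathcal B^*z^k-c\|^2+\tfrac12\|y-y^k\|_{\mathcal S}^2,\\
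> r^{k+1}&=\mathcal A^*y^{k+1}+\mathcal B^*z^k-c,\\
> z^{k+1}&=\arg\min_z\ g(z)-\langle\mathcal Bx^k,z\rangle+\tfrac\sigma2\|\rho r^{k+1}+\mathcal B^*(z-z^k)\|^2+\tfrac12\|z-z^k\|_{\mathcal T}^2,\\
> x^{k+1}&=x^k-\sigma\big(\rho r^{k+1}+\mathcal B^*(z^{k+1}-z^k)\big).
> \end{aligned}
> $$

Extending Han et al. [7], Wang et al. [15] established a linear rate for all admissible parameters under a calmness condition, which their proof uses at the limit of the iterates. Error bounds of this kind are also necessary for linear convergence that is *uniform* over nearby starting points; see Luke et al. [13] and Jiang [9]. As observed in [9] for the primal-dual hybrid gradient method, uniform linear convergence is therefore independent of the stepsizes. For conic programs, Kang et al. [10] and Ding et al. [2] obtained linear rates near strictly complementary solutions.

A KKT set may, however, contain both calm and non-calm points, and the limit is not known in advance. This leads to our question.

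*For a fixed problem, which parameters $(\sigma,\rho,\mathcal S,\mathcal T)$ make sPGADMM converge linearly from every starting point?*

Here linear convergence means R-linear convergence, with constants that may depend on the starting point. Our answer is expressed through the operator
$$
\mathcal G:=\operatorname{Diag}\big(\sigma\rho\,\mathcal S,\ \sigma\rho\,\mathcal T+\sigma^2\mathcal B\mathcal B^*\big), \tag{1.2}
$$
which is the primal metric of the method when its dual metric is normalized to the identity. For problems of types (T1)–(T3) with a bounded KKT set, we prove two results.

1. Good parameters exist if and only if calmness holds at one KKT point. Then all parameters for which $\mathcal G$ is large enough or small enough, relative to its condition number, are good (Theorem 4.2).
2. Between these two regimes the behavior can be prescribed. With $\mathcal S=0$ and $\mathcal T=\tau\mathcal I$, every finite set is the exact set of bad values of $\sigma^2+\sigma\rho\tau$ for some problem (Theorem 5.1).

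The closest work we know is that of Kang & Yang [11]. For semidefinite programs with a strictly complementary solution, they derive a second-order model of ADMM near an arbitrary KKT point. In that model the primal and dual drifts scale reciprocally with $\sigma$. This scaling is the mechanism behind our first result, but our estimates concern the iteration itself. Our auxiliary rate estimates (Lemmas 3.3 and 3.4) are analogous to the slow–fast alternative for dissipative equations [5], and we claim no novelty for them. Lemma 2.2 uses the idea of amenability of Lourenço [12], and Lemma 5.2 is a real variant of the construction of parabolic curves by Hakim [6].

Section 2 collects facts on the KKT system, calmness and critical directions. Section 3 derives the inequalities satisfied by the iterates. Section 4 proves the linear convergence results, and Section 5 constructs problems with prescribed exceptional parameters. Section 6 concludes.

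## 2. Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the variables displayed, and $a\asymp b$ if also $b\lesssim a$. The tangent cone of a closed convex set $K$ at $s$ is $T_K(s)$.

### 2.1. Optimality conditions

Put $p=(y,z)$, $u=(p,x)$, $\mathcal Ex=(\mathcal Ax,\mathcal Bx)$, $h(p)=f_1(y)+g_1(z)$, $q(p)=f_2(y)+g_2(z)$ and $\mathcal Q=\nabla^2q$. The KKT set $\Omega$ is the zero set of the maximal monotone operator
$$
\mathcal K(u):=\big(\partial h(p)+\nabla q(p)-\mathcal Ex,\ \mathcal E^*p-c\big).
$$
It is a product $\Omega_p\times\Omega_x$ of closed convex sets, and $\nabla q$ takes a constant value $\bar q$ on $\Omega_p$. Define
$$
v_x:=\mathcal Ex-\bar q,\quad F(x):=\partial h^*(v_x),\quad D(p):=\partial h(p),\quad \mathcal N:=\ker\mathcal E^*\cap\ker\mathcal Q .
$$
For every $u'=(p',x')\in\Omega$,
$$
\Omega_p=\{p\in F(x'):\mathcal E^*p=c,\ \nabla q(p)=\bar q\},\qquad \Omega_x=\{x:v_x\in D(p')\}. \tag{2.1}
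$$
With each $\xi=(\xi_p,\xi_x)\in\mathcal K(u)$ we associate $v:=\xi_p-\nabla q(p)+\mathcal Ex\in\partial h(p)$. Then
$$
\begin{aligned}
\langle\xi,u-u'\rangle&=\langle v-v_{x'},p-p'\rangle+\|p-p'\|_{\mathcal Q}^2\\
&=\big[h(p)-h(p')-\langle v_{x'},p-p'\rangle\big]+\big[h^*(v)-h^*(v_{x'})-\langle p',v-v_{x'}\rangle\big]+\|p-p'\|_{\mathcal Q}^2 .
\end{aligned} \tag{2.2}
$$
Both brackets are nonnegative. The first is independent of $p'\in\Omega_p$ and vanishes exactly when $p\in F(x')$. The second is independent of $x'\in\Omega_x$ and vanishes exactly when $v\in D(p')$.

We measure the curvature of a closed convex set $K$ at $s\in K$ by
$$
\operatorname{curv}(K,s):=\lim_{\delta\downarrow0}\ \sup\big\{\operatorname{dist}(s+w,K)/\|w\|^2:\ w\in T_K(s),\ 0<\|w\|\le\delta\big\},
$$
with $\sup\emptyset=0$.

**Lemma 2.1.** *Let $\varphi$ be $h$ or $h^*$, and let $K=\partial\varphi^*(v)\ne\emptyset$.*

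*(a) On bounded sets, $\varphi(s)+\varphi^*(v)-\langle v,s\rangle\gtrsim\operatorname{dist}^2(s,K)$.*

*(b) If $K'$ is a face of $K$, then $\operatorname{dist}(s,K')\lesssim\operatorname{dist}(s,K)$ for $s\in\operatorname{aff}K'$.*

*(c) The number $\operatorname{curv}(K,s)$ is finite, and it is zero if $K$ is polyhedral. If (T4) is absent, it is bounded by a constant depending only on $h$.*

*Proof.* By separability it suffices to treat one term. Up to translations, linear terms and a change of sign, conjugation preserves (T1) and (T4) and interchanges (T2) and (T3) [14, Chapter 11]. So $K$ is a polyhedron, a ball, or a face of a semidefinite cone up to sign.

(a) For (T1), consider a polyhedral piece containing a point $s'\in K$. There the left side equals $\langle a,s-s'\rangle+|s-s'|^2$, where the first term is nonnegative and $|\cdot|$ is a Euclidean seminorm. Hoffman's bound [8] gives $\operatorname{dist}(s,K)\lesssim\langle a,s-s'\rangle+|s-s'|$, which suffices. On a bounded part of any other piece, the left side has a positive lower bound.

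For $\varphi=r\|\cdot\|$, the case $\|v\|<r$ is clear. If $\|v\|=r$ and $s\neq0$, the left side equals $r\big\|s-\|s\|v/r\big\|^2/(2\|s\|)$.

For the indicator of a ball of radius $r$ and $v\ne0$, the left side is at least $\|v\|\operatorname{dist}^2(s,K)/(2r)$. The case $v=0$ is trivial.

For (T4), write $v=-\operatorname{Diag}(0,V)$ with $V\succ0$. For $s\succeq0$ the left side is $\langle V,s_{22}\rangle$, while $\operatorname{dist}^2(s,K)=2\|s_{12}\|^2+\|s_{22}\|^2\le2\operatorname{tr}(s)\operatorname{tr}(s_{22})$.

(b) For polyhedra this is Hoffman's bound, and for balls it is trivial. In the semidefinite case, the projection of $s\in\operatorname{aff}K'$ onto $K$ lies in $K'$.

(c) A polyhedron agrees locally with a translate of its tangent cone, and a ball of radius $r$ has curvature at most $1/(2r)$. A face of a semidefinite cone is isometric to a semidefinite cone. There, let $s=\operatorname{Diag}(s_{11},0)$ with $s_{11}\succ0$, and let $w$ be small with $w_{22}\succeq0$. Then $s+w+\operatorname{Diag}\big(0,w_{21}(s_{11}+w_{11})^{-1}w_{12}\big)\succeq0$. ∎

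### 2.2. Calmness

Let $R(u):=\big(p-\operatorname{Prox}_h(p-\nabla q(p)+\mathcal Ex),\ \mathcal E^*p-c\big)$. Since proximal mappings are nonexpansive,
$$
\|R(u)\|\asymp\operatorname{dist}\big((u,0),\operatorname{gph}\mathcal K\big). \tag{2.3}
$$
The KKT mapping of [15] also satisfies (2.3), so the following notion agrees with the one used there.

**Definition 2.1.** A point $u^*\in\Omega$ is *calm* if $R^{-1}$ is calm at $0$ for $u^*$, that is, if $\operatorname{dist}(u,\Omega)\lesssim\|R(u)\|$ for $u$ near $u^*$.

The calm points form a relatively open subset of $\Omega$. Hence, if there is a calm point, there is one in $\operatorname{ri}\Omega$.

**Lemma 2.2.** *Let $u^*=(p^*,x^*)\in\operatorname{ri}\Omega$.*

*(a) If $u^*$ is calm, then for $(u,\xi)$ in any bounded subset of $\operatorname{gph}\mathcal K$, and uniformly in $(\bar p,\bar x)\in\Omega$,*
$$
\operatorname{dist}^2(p,\Omega_p)\lesssim\langle\xi,u-(\bar p,x^*)\rangle+\|\xi\|^2,\qquad
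\operatorname{dist}^2(x,\Omega_x)\lesssim\langle\xi,u-(p^*,\bar x)\rangle+\|\xi\|^2. \tag{2.4}
$$

*(b) If $F(x^*)$ and $D(p^*)$ are polyhedral, then $u^*$ is calm.*

*Proof.* (a) By (2.2) and Lemma 2.1(a), it suffices to show that, on bounded sets,
$$
\begin{aligned}
\operatorname{dist}(p,\Omega_p)&\lesssim\operatorname{dist}(p,F(x^*))+\|\mathcal E^*p-c\|+\|\nabla q(p)-\bar q\|,\\
\operatorname{dist}(x,\Omega_x)&\lesssim\operatorname{dist}(v_x,D(p^*)).
\end{aligned} \tag{2.5}
$$
These bounds hold near $p^*$ and $x^*$. Indeed, apply calmness to $(p',x^*)$, where $p'$ is the projection of $p$ onto $F(x^*)$, and to $(p^*,x)$.

By (2.1), each bound has the form $\operatorname{dist}(s,Z)\lesssim\operatorname{dist}(\Xi s,K)$, where $\Xi$ is affine, $Z=\Xi^{-1}K$, and $K$ has the property in Lemma 2.1(b). We know it near a point $s^*\in\operatorname{ri}Z$. Contracting $s$ towards $s^*$ and using convexity gives $\operatorname{dist}(s,\operatorname{aff}Z)\lesssim\operatorname{dist}(\Xi s,K)$ for all $s$. We may therefore assume $s\in\operatorname{aff}Z$.

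Let $K'$ be the face of $K$ with $\Xi s^*\in\operatorname{ri}K'$. Then $\Xi Z\subset K'$, so $\delta:=\operatorname{dist}(\Xi s,K')\lesssim\operatorname{dist}(\Xi s,K)$. Choose $r>0$ such that $K'$ contains the relative ball of radius $r$ about $\Xi s^*$. Then $(rs+\delta s^*)/(r+\delta)\in Z$. Thus $\operatorname{dist}(s,Z)\le\delta\|s-s^*\|/r$, which proves (2.5).

(b) Hoffman's bound gives (2.5), and hence (2.4) with $(\bar p,\bar x)=u^*$. For $u$ near $u^*$, its projection $u'$ onto $\Omega$ satisfies $2u'-u^*\in\Omega$. By monotonicity,
$$
\langle\xi,u-u^*\rangle\le\langle\xi,u-u^*\rangle+\langle\xi,u-2u'+u^*\rangle\le2\|\xi\|\operatorname{dist}(u,\Omega).
$$
So $\operatorname{dist}(u,\Omega)\lesssim\|\xi\|$ for $(u,\xi)\in\operatorname{gph}\mathcal K$ near $(u^*,0)$, and (2.3) finishes the proof. ∎

### 2.3. Critical directions

For $u^\circ=(p^\circ,x^\circ)\in\Omega$, write $F=F(x^\circ)$ and $D=D(p^\circ)$. Define the cone $\mathcal C=\mathcal C_p\times\mathcal C_x$ by
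$$
\mathcal C_p:=T_F(p^\circ)\cap\mathcal N,\qquad \mathcal C_x:=\{\chi:\mathcal E\chi\in T_D(v_{x^\circ})\}.
$$
Also set
$$
\Omega(u^\circ):=\{\bar u\in\Omega:\ \|\bar u-u^\circ\|\le1,\ 2\bar u-u^\circ\in\Omega,\ 2u^\circ-\bar u\in\Omega\}.
$$
This set contains $u^\circ$. If $u^\circ\in\operatorname{ri}\Omega$, it is a neighborhood of $u^\circ$ in $\Omega$.

**Lemma 2.3.** *(a) We have $\Omega-u^\circ\subset\mathcal C$, and $\langle\mathcal B^*z,x\rangle=0$ for $(y,z,x)\in\mathcal C$.*

*(b) All $\bar u\in\Omega(u^\circ)$ have the same sets $F$, $D$ and $\mathcal C$. Uniformly in such $\bar u$ and in $(\pi,\chi)\in\mathcal C$,*
$$
\operatorname{dist}(\bar p+\pi,F)\lesssim\|\pi\|^2,\qquad \operatorname{dist}(v_{\bar x}+\mathcal E\chi,D)\lesssim\|\chi\|^2 .
$$

*(c) Let $\xi_j\in\mathcal K(u_j)$, $\bar u_j\in\Omega(u^\circ)$ and $0<t_j\to0$. If $\xi_j/t_j\to0$ and $(u_j-\bar u_j)/t_j\to w$, then $w\in\mathcal C$.*

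*Proof.* (a) The inclusion follows from (2.1). Monotonicity of $\partial f_1$ and $\partial g_1$ gives $\langle y,\mathcal Ax\rangle\le0$ and $\langle z,\mathcal Bx\rangle\le0$ on $\mathcal C$. These two numbers sum to $\langle\mathcal E^*p,x\rangle=0$, so both vanish.

(b) Each of $\bar u,u^\circ$ is the midpoint of the other and a further point of $\Omega$. The first bracket in (2.2) is affine in $x'$ and nonnegative on $\Omega_x$. So it vanishes at $\bar x$ exactly when it vanishes at $x^\circ$, that is, $F(\bar x)=F$. The second bracket gives $D(\bar p)=D$.

The midpoint property also shows that the tangent cones agree, and that $\operatorname{dist}(\bar p+\pi,F)\le\frac12\operatorname{dist}(p^\circ+2\pi,F)$. The right side is $O(\|\pi\|^2)$, by Lemma 2.1(c) for small $\pi$ and trivially for the others. The argument for $D$ is the same.

(c) By the midpoint property and monotonicity, $\langle\xi_j,u_j-u^\circ\rangle\le2\langle\xi_j,u_j-\bar u_j\rangle=o(t_j^2)$. By (2.2) and Lemma 2.1(a), the quantities $\operatorname{dist}(p_j,F)$, $\operatorname{dist}(v_j,D)$ and $\mathcal Q(p_j-\bar p_j)$ are $o(t_j)$. So are $\mathcal E^*(p_j-\bar p_j)$ and $v_j-v_{\bar x_j}-\mathcal E(x_j-\bar x_j)$. Divide by $t_j$ and use (b). ∎

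## 3. Global convergence of sPGADMM

In this section the parameters are fixed, and constants may depend on them. Let $\Phi$ be the iteration map and $\eta:=\sigma\rho$. Define the self-adjoint operator $\mathcal M$ by
$$
\|u\|_{\mathcal M}^2=\|p\|_{\mathcal G}^2+2\sigma(1-\rho)\langle\mathcal B^*z,x\rangle+\|x\|^2 .
$$
Since $|1-\rho|<1$, we have $\|u\|_{\mathcal M}^2\asymp\|p\|_{\mathcal G}^2+\|x\|^2$. By admissibility, $\mathcal G$ is positive definite on $\mathcal N$. For $k\ge1$ put
$$
\tilde u^k:=(p^k,x^{k-1}-\sigma r^k),\qquad \xi^k:=\eta^{-1}\mathcal M(u^{k-1}-u^k),\qquad \Delta_k:=\|u^k-u^{k-1}\|_{\mathcal M},
$$
$$
\phi_k:=\eta\big(\|y^k-y^{k-1}\|_{\mathcal S}^2+\|z^k-z^{k-1}\|_{\mathcal T}^2+\sigma(2-\rho)\|r^k\|^2\big).
$$
The next lemma rearranges estimates from [1, 15]. Its constants do not depend on the starting point.

**Lemma 3.1.** *(a) We have $\xi^k\in\mathcal K(\tilde u^k)$ and $\|\xi^k\|+\|\tilde u^k-u^k\|\lesssim\Delta_k$. For $k\ge2$, $\Delta_k^2\lesssim\phi_{k-1}+\phi_k$.*

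*(b) For $u'\in\Omega$,*
$$
\|u^{k-1}-u'\|_{\mathcal M}^2-\|u^k-u'\|_{\mathcal M}^2=2\eta\langle\xi^k,\tilde u^k-u'\rangle+\phi_k. \tag{3.1}
$$

*(c) For all $u,u'$, we have $\|\Phi u-\Phi u'\|_{\mathcal M}\le\|u-u'\|_{\mathcal M}$, $\|\Phi u-\Phi u'\|\lesssim\|u-u'\|_{\mathcal M}$ and $\|\Phi u-u\|\lesssim\|R(u)\|$.*

*Proof.* Write $r=r^k$ and $b=\mathcal B^*(z^k-z^{k-1})$. Then $x^k-x^{k-1}=-\sigma(\rho r+b)$ and $x^k-\tilde x^k=\sigma((1-\rho)r-b)$. Hence
$$
\xi^k=\big(\mathcal S(y^{k-1}-y^k),\ \mathcal T(z^{k-1}-z^k)+\mathcal B(x^k-\tilde x^k),\ r+b\big).
$$
The optimality conditions of the two subproblems give $\xi^k\in\mathcal K(\tilde u^k)$, and the first bound in (a) is clear. Monotonicity of $\partial g$ at $z^k$ and $z^{k-1}$ gives
$$
-\sigma\langle b,\rho r+b\rangle\ge-\tfrac14\|z^{k-1}-z^{k-2}\|_{\mathcal T}^2.
$$
Thus $\|b\|^2\lesssim\phi_{k-1}+\phi_k$, which proves the second bound.

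The left side of (3.1) equals $2\eta\langle\xi^k,u^k-u'\rangle+\Delta_k^2$. Expanding shows that $\Delta_k^2+2\eta\langle r+b,x^k-\tilde x^k\rangle=\phi_k$, which proves (b).

The same computation for the difference of two sequences, together with monotonicity of $\mathcal K$, gives the first claim in (c). The subproblems are strongly convex, so $\Phi u$ is a Lipschitz function of $(\mathcal Sy,\mathcal Tz,\mathcal B^*z,x)$, of $c$, and of the linear terms of the objective. This gives the second claim. Finally, if $\xi\in\mathcal K(\hat u)$, then $\hat u$ is a fixed point of the iteration with these data perturbed by $\xi$. So $\|\Phi\hat u-\hat u\|\lesssim\|\xi\|$, and (2.3) gives the third claim. ∎

It follows that $\{u^k\}$ is bounded and that its cluster points lie in $\Omega$. By (3.1) and Lemma 3.1(c), it converges to some $\bar u=(\bar p,\bar x)\in\Omega$, as in [15, Theorem 3.1]. The errors
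$$
e_k:=\|u^k-\bar u\|_{\mathcal M}
$$
and the steps $\Delta_k$ are nonincreasing, and $\|u^{k+1}-\bar u\|\lesssim e_k$. Summing (3.1) gives, for $u'\in\Omega$,
$$
0\le2\eta\sum_{j>k}\langle\xi^j,\tilde u^j-u'\rangle\le e_k^2-2\langle u^k-\bar u,u'-\bar u\rangle_{\mathcal M},\qquad \sum_{j\ge k+2}\Delta_j^2\lesssim e_k^2. \tag{3.2}
$$

From now on $F,D,\mathcal C$ refer to $\bar u$. We write $\bar v=v_{\bar x}$, and $v^k$ is the subgradient associated with $\xi^k$. We separate the primal and dual parts of the error by setting
$$
\psi^p_k:=\max_{\pi\in\mathcal C_p}\ 2\langle u^k-\bar u,(\pi,0)\rangle_{\mathcal M}-\|\pi\|_{\mathcal G}^2,\qquad
\psi^x_k:=\max_{\chi\in\mathcal C_x}\ 2\langle u^k-\bar u,(0,\chi)\rangle_{\mathcal M}-\|\chi\|^2 .
$$
Let $\pi_k,\chi_k$ be the maximizers. By Lemma 2.3(a), the two factors of $\mathcal C$ are $\mathcal M$-orthogonal. So $(\pi_k,\chi_k)$ is the $\mathcal M$-projection of $u^k-\bar u$ onto $\mathcal C$, and
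$$
\psi^p_k=\|\pi_k\|_{\mathcal G}^2,\qquad\psi^x_k=\|\chi_k\|^2,\qquad \psi_k^p+\psi_k^x=e_k^2-\operatorname{dist}^2_{\mathcal M}(u^k-\bar u,\mathcal C).
$$
The following inequalities limit how fast each part can decrease.

**Lemma 3.2.** *For every $\Lambda>0$,*
$$
\begin{aligned}
\Lambda(\psi^p_k-\psi^p_{k+1})&\le e_k^2-e_{k+1}^2+2\eta\|v^{k+1}-\bar v\|\operatorname{dist}(\bar p+\Lambda\pi_k,F),\\
\Lambda(\psi^x_k-\psi^x_{k+1})&\le e_k^2-e_{k+1}^2+2\eta\|p^{k+1}-\bar p\|\operatorname{dist}(\bar v+\Lambda\mathcal E\chi_k,D).
\end{aligned} \tag{3.3}
$$

*Proof.* Use $\pi_k$ and $\chi_k$ as trial vectors at step $k+1$. Since $\pi_k\in\mathcal N$,
$$
\psi^p_k-\psi^p_{k+1}\le2\eta\langle v^{k+1}-\bar v,\pi_k\rangle,\qquad
\psi^x_k-\psi^x_{k+1}\le2\eta\langle p^{k+1}-\bar p,\mathcal E\chi_k\rangle .
$$
Let $\hat p\in F$ be nearest to $\bar p+\Lambda\pi_k$, and let $\hat v\in D$ be nearest to $\bar v+\Lambda\mathcal E\chi_k$. By monotonicity of $\partial h$, both $\langle v^{k+1}-\bar v,\hat p-\bar p\rangle$ and $\langle p^{k+1}-\bar p,\hat v-\bar v\rangle$ are at most $\langle v^{k+1}-\bar v,p^{k+1}-\bar p\rangle$. By (2.2) and (3.1), the last number is at most $(e_k^2-e_{k+1}^2)/(2\eta)$. The Cauchy–Schwarz inequality now gives (3.3). ∎

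**Lemma 3.3.** *For each $u^\circ\in\Omega$ there are $\delta>0$ and $\theta\in(0,1)$ with the following property. If a sequence has its limit in $\Omega(u^\circ)$, and some index $k\ge2$ satisfies*
$$
e_{k-2}\le\delta,\qquad e_k>\theta e_{k-2}, \tag{3.4}
$$
*then $\liminf_j je_j>0$. In particular, every sequence either converges linearly or satisfies $\liminf_j je_j>0$.*

*Proof.* Call an index satisfying (3.4) a *stall*. We first claim that, for suitable $\delta$ and $\theta$, every stall has $\psi^p_k+\psi^x_k\ge\frac34e_k^2$. Otherwise there are sequences and indices violating this, along which $e_{k-2}\to0$ and $e_k/e_{k-2}\to1$. By Lemma 3.1, $\Delta_k=o(e_k)$ and $(u^k-\bar u)/e_k$ is bounded. By Lemma 2.3(c), its cluster points lie in $\mathcal C$. Hence $(\psi^p_k+\psi^x_k)/e_k^2\to1$, a contradiction.

Put $\Theta_j=\psi^p_j+\psi^x_j-\frac14e_j^2$. Inequality (3.3) with $\Lambda=8$ and Lemma 2.3(b) give $\Theta_{j+1}\ge\Theta_j-Ce_j^3$, with $C$ uniform over limits in $\Omega(u^\circ)$. At a stall $k$ we obtain $\frac34e_{k+n}^2\ge\Theta_{k+n}\ge\frac12e_k^2-nCe_k^3$. Therefore
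$$
e_{k+n}\ge e_k/2\qquad\text{for }0\le n\le1/(4Ce_k). \tag{3.5}
$$

Choose $N$ with $\theta^N<\frac12$, and decrease $\delta$ so that $2N\le1/(4C\delta)$. By (3.5), one of $k+2,k+4,\dots,k+2N$ is again a stall. Thus the stalls never end, and the error drops by a factor of at most two between consecutive stalls.

For large $j$, let $i$ be the last stall with $e_i>2e_j$. Then $e_i\le4e_j$, and (3.5) forces $j-i>1/(4Ce_i)$. So $je_j\ge1/(16C)$.

For the last assertion take $u^\circ=\bar u$. A sequence without stalls satisfies $e_k\le\theta e_{k-2}$ for all large $k$. ∎

**Lemma 3.4.** *Suppose that some KKT point is calm. Then $e_k=O(1/k)$ and $\Delta_k=o(1/k)$. Every cluster point $(\pi,\chi)$ of $\{k(u^k-\bar u)\}$ lies in $\mathcal C$ and satisfies*
$$
\langle\pi,p'-\bar p\rangle_{\mathcal G}\le0,\qquad\langle\chi,x'-\bar x\rangle\le0\qquad\forall(p',x')\in\Omega. \tag{3.6}
$$

*Proof.* Since $\|\bar u-u'\|_{\mathcal M}\le\|u^j-u'\|_{\mathcal M}$ for $u'\in\Omega$, we have $e_j\le2\operatorname{dist}_{\mathcal M}(u^j,\Omega)$. Apply (2.4) to $(\tilde u^j,\xi^j)$ and use (3.2). This gives $\sum_{j\ge k+2}e_j^2\le Ce_k$. Hence $(2ke_{2k})^2\le8C\,ke_k$ for $k\ge2$. So $ke_k$ is bounded along the powers of two, and by monotonicity it is bounded.

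Next, $(k-1)\Delta_{2k}^2\lesssim e_k^2$ gives $\Delta_k=o(1/k)$. By Lemma 2.3(c), the cluster points lie in $\mathcal C$. To obtain (3.6), multiply the first relation in (3.2) by $k$, take $u'=(p',\bar x)$ or $u'=(\bar p,x')$, and use Lemma 2.3(a). ∎

## 4. Linear convergence of sPGADMM

We now track the dependence on the parameters. Let $0<\ell\le L$ be any numbers such that
$$
\ell\|p\|^2\le\|p\|_{\mathcal G}^2\le L\|p\|^2\qquad\forall p\in\mathcal N. \tag{4.1}
$$
For the limit $\bar u$, put $K_F=\operatorname{curv}(F,\bar p)$ and $K_D=\operatorname{curv}(D,\bar v)$. The next theorem allows all four types (T1)–(T4). It says that slow convergence requires a balance between the primal and dual metrics.

**Theorem 4.1.** *Suppose that some KKT point is calm. For every $N>0$ there is $\kappa>0$, depending only on the problem and on $N$, with the following property. Let a sequence generated with admissible parameters converge to a point $\bar u$ with $\max\{\|\bar u\|,K_F,K_D\}\le N$. If the convergence is not linear, then $K_FK_D>0$ and*
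$$
\max\{L,L^{-1}\}\le\kappa\,(L/\ell)^7 .
$$

*Proof.* Fix a calm point $u^*\in\operatorname{ri}\Omega$. In this proof, $C$ denotes constants depending only on the problem and on $N$. The $o(\cdot)$ terms may depend on the parameters and on the sequence. Put
$$
\alpha_k=\|p^k-\bar p\|_{\mathcal G},\quad\beta_k=\|x^k-\bar x\|,\quad \alpha=\limsup_k\eta k\alpha_k,\quad\beta=\limsup_k\eta k\beta_k .
$$
By Lemmas 3.3 and 3.4, $0<\alpha+\beta<\infty$. By Lemma 3.4, $u^k-\bar u=(\pi_k,\chi_k)+o(1/k)$ and $u^{k+1}-u^k=o(1/k)$. Hence, up to errors $o(k^{-2})$,
$$
\psi^p_k=\alpha_k^2,\qquad\psi^x_k=\beta_k^2,\qquad e_k^2=\alpha_k^2+\beta_k^2, \tag{4.2}
$$
and, up to errors $o(1/k)$,
$$
\max\{\|\pi_k\|,\|p^{k+1}-\bar p\|\}\le\ell^{-1/2}\alpha_k,\qquad\|v^{k+1}-\bar v\|\le\|\mathcal E\|\beta_k. \tag{4.3}
$$

*Step 1: each error bounds the tail of the other.* Let $(\pi,\chi)$ be a cluster point of $\{k(u^k-\bar u)\}$, and let $\pi'\in T_{\Omega_p}(\bar p)$. By (3.6) and (4.1), $\|\pi\|_{\mathcal G}\le\|\pi-\pi'\|_{\mathcal G}\le L^{1/2}\|\pi-\pi'\|$. The same argument applies to $\chi$. Passing to subsequences, we conclude that
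$$
\alpha_j\le L^{1/2}\operatorname{dist}(p^j,\Omega_p)+o(1/j),\qquad\beta_j\le\operatorname{dist}(x^j,\Omega_x)+o(1/j).
$$
For large $j$ we have $\|(\tilde u^j,\xi^j)\|\le N+1$, so (2.4) applies with a constant $C$. Moreover, by Lemma 2.3(a),
$$
\begin{aligned}
|\langle u^k-\bar u,(0,x^*-\bar x)\rangle_{\mathcal M}|&\le C\beta_k+o(1/k),\\
|\langle u^k-\bar u,(p^*-\bar p,0)\rangle_{\mathcal M}|&\le CL^{1/2}\alpha_k+o(1/k).
\end{aligned}
$$
Summing (2.4) and using (3.2), we obtain
$$
\eta\sum_{j\ge k}\alpha_j^2\le CL\beta_k+o(1/k),\qquad \eta\sum_{j\ge k}\beta_j^2\le CL^{1/2}\alpha_k+o(1/k). \tag{4.4}
$$

*Step 2: the cubic sums.* Define
$$
I_1=\limsup_k\ \eta^3k^2\sum_{j\ge k}\alpha_j^2\beta_j,\qquad I_2=\limsup_k\ \eta^3k^2\sum_{j\ge k}\alpha_j\beta_j^2 .
$$
In each sum, replace one factor by its supremum over $j\ge k$. Bound the remaining sum by (4.4), using the Cauchy–Schwarz inequality when it is $\sum\alpha_j\beta_j$. This yields
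$$
I_1\le C\min\{L^{3/4}\alpha^{3/2}\beta^{1/2},\ L\beta^2\},\qquad
I_2\le C\min\{L^{3/4}\alpha^{1/2}\beta^{3/2},\ L^{1/2}\alpha^2\}. \tag{4.5}
$$

*Step 3: the cubic sums bound the errors.* Sum (3.3) from $k$ to infinity and multiply by $(\eta k)^2/\Lambda$. By (4.2), (4.3) and the definition of curvature,
$$
\alpha^2\le\frac{\alpha^2+\beta^2}{\Lambda}+\frac{2\Lambda K_F\|\mathcal E\|}{\ell}I_1,\qquad
\beta^2\le\frac{\alpha^2+\beta^2}{\Lambda}+\frac{2\Lambda K_D\|\mathcal E\|^2}{\ell^{1/2}}I_2 .
$$
Optimizing each inequality over $\Lambda>0$ gives
$$
\alpha^4\le CK_F\,\ell^{-1}(\alpha^2+\beta^2)I_1,\qquad\beta^4\le CK_D\,\ell^{-1/2}(\alpha^2+\beta^2)I_2. \tag{4.6}
$$

*Step 4: comparison.* By (4.5) and (4.6), if one of $\alpha,\beta$ vanishes then so does the other. Hence both are positive, and (4.6) gives $K_FK_D>0$. Put $\varkappa=L/\ell\ge1$.

Suppose that $\varrho:=\beta/\alpha\le1$. Then (4.5) and (4.6) give
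$$
1\le C\varkappa L^{-1/4},\qquad1\le C\varkappa\varrho^2,\qquad\varrho^{5/2}\le C\varkappa^{1/2}L^{1/4}.
$$
The first inequality yields $L\le C\varkappa^4$. The other two yield $L^{-1}\le C\varkappa^7$.

Suppose instead that $\varrho:=\alpha/\beta\le1$. Then
$$
1\le C\varkappa^{1/2}L^{1/4},\qquad1\le C\varkappa^{1/2}\varrho^2,\qquad\varrho^{5/2}\le C\varkappa L^{-1/4}.
$$
These yield $L^{-1}\le C\varkappa^2$ and $L\le C\varkappa^{13/2}$. ∎

We can now characterize the problems on which sPGADMM can be tuned to converge linearly.

**Theorem 4.2.** *Suppose that all terms are of types (T1)–(T3) and that $\Omega$ is bounded. The following are equivalent.*

*(a) At least one KKT point is calm.*

*(b) For some admissible parameters, sPGADMM converges linearly from every starting point.*

*(c) There is $\kappa>0$ such that sPGADMM converges linearly from every starting point for all admissible parameters satisfying (4.1) with*
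$$
\max\{L,L^{-1}\}>\kappa\,(L/\ell)^7. \tag{4.7}
$$

*The implication (b)$\Rightarrow$(a) also holds with terms of type (T4) and with unbounded $\Omega$.*

*Proof.* (a)$\Rightarrow$(c). By Lemma 2.1(c) and the boundedness of $\Omega$, one value of $N$ in Theorem 4.1 covers all KKT points.

(c)$\Rightarrow$(b). Take $\mathcal S=\tau\mathcal I$ and $\mathcal T=\tau\mathcal I$ with $\tau$ large.

(b)$\Rightarrow$(a). Suppose that $u^\circ\in\operatorname{ri}\Omega$ is not calm. Then there are starting points $u^0\to u^\circ$ with $d:=\operatorname{dist}(u^0,\Omega)>0$ and $\|R(u^0)\|=o(d)$. By Lemma 3.1(c), their limits $\bar u$ tend to $u^\circ$. So these limits eventually lie in $\Omega(u^\circ)$, and $e_0\to0$.

The same lemma gives $\|u^1-u^0\|=o(d)$ and $\|u^1-\bar u\|\lesssim e_0$. Hence $d\lesssim e_0$, and $e_0-e_2\le2\Delta_1=o(e_0)$. Thus (3.4) holds with $k=2$ for one of these starting points. By Lemma 3.3, that sequence does not converge linearly. ∎

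**Corollary 4.1.** *Under the assumptions of Theorem 4.2, suppose that some KKT point is calm, and fix $\rho\in(0,2)$. Then sPGADMM converges linearly from every starting point in each of the following cases.*

*(a) The penalty $\sigma$ and operators $\mathcal S_0,\mathcal T_0\succeq0$ are fixed, $(\mathcal S,\mathcal T)=(\mathcal S_0+\tau\mathcal I,\mathcal T_0+\tau\mathcal I)$, and $\tau$ is large enough.*

*(b) The operators $(\mathcal S,\mathcal T)=(\sigma\mathcal S_0,\sigma\mathcal T_0)$ are admissible, with $\mathcal S_0,\mathcal T_0\succeq0$ fixed, and $\sigma$ lies outside a certain compact subinterval of $(0,\infty)$.*

*Proof.* In (a) we may take $L\to\infty$ and $L/\ell\to1$. In (b), $\mathcal G$ is $\sigma^2$ times a fixed operator. In both cases (4.7) holds. ∎

Case (b) includes the classical ADMM, the generalized ADMM of [3] and their linearized versions.

## 5. Exceptional parameters

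We next show that condition (4.7) cannot be removed. Let $\mu>0$ and define the mutually orthogonal vectors
$$
d_1=(\mu^{-1},1,1),\qquad d_2=(\mu,0,-1),\qquad\nu=(1,-\mu-\mu^{-1},\mu).
$$
The ratio $\omega:=\|d_2\|^2/\|d_1\|^2$ takes every positive value as $\mu$ varies. Take $\mathcal Y=\mathbb R^3$ and $\mathcal Z=\mathcal X=\mathbb R^3\times\mathbb R^3$, and write $z=(a,b)$. Consider the problem
$$
\begin{gathered}
f=0,\qquad\mathcal A^*y=(y,\langle\nu,y\rangle\nu),\qquad\mathcal B=-\mathcal I,\qquad c=0,\\
g(a,b)=\delta_{[-1,1]}(a_1)+|b_1|+\delta_{\mathbb D}(a_2,b_3)+\|(a_3,b_2)\|-a_3,
\end{gathered} \tag{5.1}
$$
where $\delta$ denotes an indicator function and $\mathbb D$ is the unit disc centered at $(0,1)$. We use $\mathcal S=0$ and $\mathcal T=\tau\mathcal I$ with $\tau\ge0$. These parameters are admissible, and $\|p\|_{\mathcal G}^2=\gamma\|z\|^2$, where
$$
\gamma:=\sigma^2+\sigma\rho\tau .
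$$

For $W=(t,m,s,n)\in\mathbb R^4$, let $\iota(W)$ be the point with
$$
y=td_1+md_2,\qquad z=(y,0),\qquad x=(0,sd_1+nd_2),
$$
and let $V=\iota(\mathbb R^4)$. Since $g\ge0=g(0)$, the origin is a KKT point. Then (2.1) gives
$$
\Omega=\{\iota(0,m,0,n):\ -\mu^{-1}\le m,n\le0\}.
$$
At such a point, $F$ is polyhedral if $n<0$, and $D$ is polyhedral if $m<0$. By Lemma 2.2(b), the points of $\operatorname{ri}\Omega$ are calm. By Theorem 4.1, every sequence whose limit is not the origin converges linearly.

Let $W(u)$ be the coordinates of the $\mathcal M$-orthogonal projection of $u$ onto $V$. Note that
$$
\|\iota(W)\|^2_{\mathcal M}=\|d_1\|^2(\gamma t^2+\gamma\omega m^2+s^2+\omega n^2).
$$
Consider one step $u\mapsto u^+$ near the origin. Write $z^+=(a,b)$, and let $-(\hat b,\hat a)\in\partial g(z^+)$ be the subgradient produced by the $z$-subproblem. The subgradient relations give $b_1=\hat b_1=0$ and
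$$
a_3,\hat a_3\ge0,\quad b_3\ge\frac{a_2^2}2,\quad\hat b_3\ge\frac{\hat a_2^2}2,\quad\hat b_2=-\frac{\hat a_3a_2}{1-b_3},\quad b_2=-\frac{a_3\hat a_2}{1-\hat b_3}. \tag{5.2}
$$
Let $w\in V$ have $z$-part $(a',0)$ and $x$-part $(0,a'')$. By Lemma 3.1(a),
$$
\langle u^+-u,w\rangle_{\mathcal M}=\eta\big(\langle\hat b,a'\rangle+\langle b,a''\rangle\big).
$$
With $\varepsilon:=\eta/\|d_1\|^2$, this gives the exact relations
$$
\begin{aligned}
\gamma(t^+-t)&=\varepsilon(\hat b_2+\hat b_3),&\qquad\gamma\omega(m^+-m)&=-\varepsilon\hat b_3,\\
s^+-s&=\varepsilon(b_2+b_3),&\omega(n^+-n)&=-\varepsilon b_3 .
\end{aligned} \tag{5.3}
$$

**Lemma 5.1.** *If some sequence for problem (5.1) does not converge linearly, then $8/\omega\le\gamma\le\omega/8$.*

*Proof.* The limit is the origin, where $\mathcal C\subset V$. Write $W(u^k)=(t_k,m_k,s_k,n_k)$. By Lemmas 3.3 and 3.4, $e_k\asymp1/k$ and $u^k=\iota(W(u^k))+o(1/k)$. Moreover, in the step from $k$ to $k+1$,
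$$
(a_2,a_3,\hat a_2,\hat a_3)=(t_k,\ t_k-m_k,\ s_k,\ s_k-n_k)+o(1/k).
$$

We first show that all four coordinates are of order $1/k$. By (5.2) and (5.3), $m_k$ and $n_k$ eventually decrease to zero, and
$$
t_k\ge m_k-o(1/k),\qquad s_k\ge n_k-o(1/k),
$$
$$
m_k\ge\frac{\varepsilon}{2\gamma\omega}\sum_{j\ge k}s_j^2-o(1/k),\qquad n_k\ge\frac{\varepsilon}{2\omega}\sum_{j\ge k}t_j^2-o(1/k).
$$
The first line gives $t_k^2+s_k^2\gtrsim k^{-2}$, and the second then gives $m_k+n_k\gtrsim1/k$. If $m_{2k}\ge n_{2k}$, then $m_j$ and $t_j$ are $\gtrsim1/k$ for $k\le j<2k$, and so $n_k\gtrsim1/k$. The other case is symmetric. Therefore $t_k,m_k,s_k,n_k\asymp1/k$.

Since $s^2/2-(s-n)t\ge nt-t^2/2$ and $t/2-n\le t^2/(16n)$, relations (5.2) and (5.3) give
$$
\gamma\log\frac{t_{k+1}}{t_k}\ \ge\ -\frac{\varepsilon t_k^2}{16n_k}-o(1/k)\ \ge\ \frac\omega8\log\frac{n_{k+1}}{n_k}-o(1/k).
$$
Sum up to $k$ and divide by $\log k$. In the limit we obtain $-\gamma\ge-\omega/8$. In the same way,
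$$
\log\frac{s_{k+1}}{s_k}\ge\frac{\gamma\omega}8\log\frac{m_{k+1}}{m_k}-o(1/k),
$$
which gives $1\le\gamma\omega/8$. ∎

For the converse, define the quadratic map
$$
N(W):=\Big(\frac{s^2/2-(s-n)t}{\gamma},\ -\frac{s^2}{2\gamma\omega},\ \frac{t^2}2-(t-m)s,\ -\frac{t^2}{2\omega}\Big).
$$

**Lemma 5.2.** *Suppose that $N(W^*)=-W^*$, with $t^*>m^*$ and $s^*>n^*$. Then some sequence for problem (5.1) satisfies $\varepsilon ku^k\to\iota(W^*)$. If all eigenvalues of $H:=-N'(W^*)-\mathcal I$ have positive real part, this holds on a nonempty open set of starting points.*

*Proof.* We first expand the iteration. The graph of $\partial g$ contains a smooth piece parametrized by small $(a,\hat a)$ with $a_3,\hat a_3>0$. On it, $b_3=1-\sqrt{1-a_2^2}$ and $\hat b_3=1-\sqrt{1-\hat a_2^2}$. Up to third-order terms,
$$
b=(0,-a_3\hat a_2,a_2^2/2),\qquad\hat b=(0,-\hat a_3a_2,\hat a_2^2/2). \tag{5.4}
$$

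Let $J$ be the linear iteration map obtained by replacing $g$ with the indicator of $\{b=0\}$. Its fixed space is $V$, and all its orbits converge by Section 3. It preserves $W(u)$, since (5.3) holds for it with $b=\hat b=0$. Hence $J$ is a strict contraction on $\ker W(\cdot)$ in a suitable norm, which we use on that space.

Write $u=\iota(W)+Y$ with $W(Y)=0$. The $z$-subproblem prescribes $(\sigma+\tau)(a,b)-(\hat b,\hat a)$ as a linear function of $u$. By the inverse function theorem, the formulas of the smooth piece give a solution $(a,\hat a)$ within $O(\|u\|^2)$ of the one for $J$. Suppose that $W$ is small and lies in a narrow cone about $W^*$, and that $\|Y\|/\|W\|$ is small. Then this solution has $a_3,\hat a_3>0$, so it is the true solution of the subproblem. In this region, (5.3) and (5.4) give
$$
W^+=W+\varepsilon N(W)+O(\|W\|^3+\|W\|\|Y\|),\qquad Y^+=JY+O(\|W\|^2). \tag{5.5}
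$$

Choose $\lambda\in(0,\frac12)$ different from the real parts of the eigenvalues of $H$. For $k\ge k_0$ we seek an orbit of the form
$$
W_k=\frac{W^*+k^{-\lambda}Z_k}{\varepsilon k},\qquad\|Y_k\|\le Kk^{-2},
$$
with $Z_k$ bounded. Then (5.5) becomes
$$
Z_{k+1}=\Big(\mathcal I-\frac{H-\lambda\mathcal I}{k}\Big)Z_k+E_k(Z_k,Y_k), \tag{5.6}
$$
where $E_k$ is continuous and uniformly $o(1/k)$. Split $Z=(Z',Z'')$ according to whether the eigenvalues of $H-\lambda\mathcal I$ have positive or negative real part. In suitable Euclidean norms, the linear part of (5.6) on $Z'$ and its inverse on $Z''$ have norm at most $1-c_0/k$, for some $c_0>0$ and all large $k$.

Consider the set of sequences with $\|Z_k'\|\le1$, $\|Z''_k\|\le1$ and $\|Y_k\|\le Kk^{-2}$, and with $(Z'_{k_0},Y_{k_0})$ prescribed within these bounds. It is convex, and it is compact in the product topology. Map such a sequence to a new one as follows:

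- compute the new $Z'_{k+1}$ and $Y_{k+1}$ from the old $(Z_k,Y_k)$ by (5.6) and (5.5);
- compute the new $Z''_k$ from the old $Z''_{k+1}$ and $E_k(Z_k,Y_k)$ by inverting the linear part of (5.6).

If $K$ and then $k_0$ are large, this is a continuous self-map of the set. By the Schauder–Tychonoff theorem it has a fixed point, which is the required orbit.

Under the spectral assumption, choose $\lambda$ so small that there is no component $Z''$. The initial point then ranges over a set with nonempty interior. ∎

**Theorem 5.1.** *Let $\mathcal S=0$, $\mathcal T=\tau\mathcal I$ and $\gamma=\sigma^2+\sigma\rho\tau$. In each of the following cases there is a problem of types (T1)–(T3), with a bounded KKT set and a calm KKT point, that has the stated property for all $\sigma>0$, $\rho\in(0,2)$ and $\tau\ge0$.*

*(a) Let $\Gamma\subset(0,\infty)$ be finite. Then sPGADMM converges linearly from every starting point if and only if $\gamma\notin\Gamma$.*

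*(b) Let $\Gamma\subset O\subset(0,\infty)$, with $\Gamma$ compact and $O$ open. If $\gamma\notin O$, then sPGADMM converges linearly from every starting point. If $\gamma\in\Gamma$, then $\|u^k-\bar u\|\asymp1/k$ on a nonempty open set of starting points.*

*Proof.* If $\Gamma$ is empty, take (5.1) with $\omega<8$ and apply Lemma 5.1. Otherwise we use direct sums, on which the iteration decouples. Multiplying $g$ by $\gamma_i^{1/2}$ is equivalent to dividing $\sigma$, $\tau$ and $x$ by $\gamma_i^{1/2}$. This replaces $\gamma$ by $\gamma/\gamma_i$.

(a) Take $\omega=8$. By Lemma 5.1, all sequences for (5.1) converge linearly when $\gamma\ne1$. For $\gamma=1$, Lemma 5.2 applies with $W^*=(4,1,4,1)$. Now take one scaled copy of (5.1) for each $\gamma_i\in\Gamma$.

(b) Take $\omega=t_0^2/(t_0-2)$, with $t_0>4$ so close to $4$ that $\Gamma\cdot[8/\omega,\omega/8]\subset O$. For $s,t>0$, the equation $N(W)=-W$ is equivalent to $m=s^2/(2\gamma\omega)$, $n=t^2/(2\omega)$ and
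$$
\gamma+\frac{t^2}{2\omega}+\frac{s^2}{2t}-s=0,\qquad1+\frac{s^2}{2\gamma\omega}+\frac{t^2}{2s}-t=0 .
$$
For $\gamma=1$ a solution is $t=s=t_0$, $m=n=t_0/2-1$. There the Jacobian of the last two equations with respect to $(t,s)$ is $(\frac12-\frac2{t_0})\mathcal I$, which is invertible. Also, $-N'$ splits into two blocks, in the variables $(t,n)$ and $(s,m)$, both equal to
$$
\begin{pmatrix}t_0/2+1&-t_0\\ t_0/\omega&0\end{pmatrix}.
$$
This matrix has eigenvalues $2$ and $t_0/2-1$, both greater than $1$. By the implicit function theorem, all hypotheses of Lemma 5.2 hold for $\gamma$ in an open interval $I$ containing $1$.

Cover $\Gamma$ by finitely many intervals $\gamma_iI$ with $\gamma_i\in\Gamma$, and take the direct sum of the corresponding scaled copies. Lemmas 5.1, 5.2 and 3.4 give the assertion. ∎

Fix $\sigma=1$ in part (a). For $\Gamma=\{1\}$, the generalized ADMM has a sublinear sequence for every $\rho$, and every $\tau>0$ removes all such sequences. For $\Gamma=\{2\}$, the generalized ADMM always converges linearly, whereas sPGADMM with $\mathcal T=\mathcal I$ does so from every starting point exactly when $\rho\ne1$. These examples also show that, in [15, Theorem 4.1], calmness at the limit cannot be replaced by calmness at an arbitrary KKT point.

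Our last result shows that the curvature bound in Theorem 4.1 is needed.

**Proposition 5.1.** *There is a problem with one $2\times2$ semidefinite constraint and a calm KKT point on which sPGADMM, with $\mathcal S=0$ and $\mathcal T=\tau\mathcal I$, has a sublinear sequence for all $\sigma$, $\rho$ and $\tau$. The implication (a)$\Rightarrow$(c) of Theorem 4.2 fails if (T4) is allowed.*

*Proof.* Start from (5.1) with $\omega=8$. Add a coordinate $y_0$ to $y$, a coordinate $a_0$ to $z$, and the constraint $y_0-a_0=0$. Delete $\delta_{[-1,1]}(a_1)$, and replace the disc constraint by
$$
\begin{pmatrix}a_0&a_2/\sqrt2\\a_2/\sqrt2&b_3\end{pmatrix}\succeq0 .
$$
The KKT points are the points $\iota(0,m,0,n)$ with $m\le0$ and $-\mu^{-1}\le n\le0$, extended by $y_0=a_0\ge0$ and a zero multiplier. On $\operatorname{ri}\Omega$ the sets $F$ and $D$ are polyhedral, so those points are calm.

Center the coordinates at the KKT point with $a_0=1$ and $m=n=0$. On the smooth piece of the graph we now have $b_3=a_2^2/(2a_0)$ and $\hat b_2=-\hat a_3a_2/a_0$, so (5.4) is unchanged. The new subgradient component is $-\hat a_3a_2^2/(2a_0^2)$, which is of third order. Thus $V$ gains one coordinate, on which $N$ does not depend and whose component of $N$ is zero. The proof of Lemma 5.2, with that coordinate of $W^*$ equal to zero, gives a sublinear sequence whenever $\gamma=1$.

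The function $g$ is now positively homogeneous. So, for $\lambda>0$, the substitution $(p,x,\sigma,\tau)\mapsto(\lambda p,x,\sigma/\lambda,\tau/\lambda)$ maps sequences of sPGADMM to sequences of sPGADMM. Every $\gamma>0$ therefore admits a sublinear sequence, and its limit has $a_0=\gamma^{-1/2}$.

Finally, add the constraints $y_0\le2$ and $|a_1|\le1$. The KKT set becomes bounded, and its relative interior points remain calm by Lemma 2.2(b). For $\gamma\ge1$, the tails of the sublinear sequences are unaffected. As $\gamma\to\infty$ we may take $L\to\infty$ with $L/\ell$ fixed, so statement (c) of Theorem 4.2 fails. ∎

## 6. Conclusions

When only part of the KKT set is calm, linear convergence of sPGADMM depends on the parameters as well as on the problem. For problems built from piecewise linear-quadratic functions, norms and balls, with a bounded KKT set, one calm KKT point is necessary and sufficient for good parameters to exist. Good parameters are then obtained by unbalancing the primal and dual metrics in either direction. In between, the penalty, the relaxation factor and the semi-proximal weight can each switch linear convergence off at prescribed values.

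These results concern the type of convergence and do not estimate the linear factor, which may be poor for extreme parameters. We do not claim that the exponent $7$ in (4.7) is optimal. We also leave open whether non-scalar semi-proximal terms can always restore linear convergence on semidefinite programs with a calm KKT point.
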